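# THE OPTIMAL UPPER-TAIL EXPONENT FOR [0,1]-VALUED U-STATISTICS WITH MEAN AT LEAST 1/2, WITH APPLICATIONS TO RANK CORRELATION

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* copula, Kendall's tau, Spearman's rho, U-statistics, Hoeffding's inequality, large deviations.

## ABSTRACT

Let $U_n$ be a U-statistic of degree $k\ge2$, formed from a random sample and a symmetric function with values in $[0,1]$ and mean $\theta$. For $1/2\le\theta<x\le1$ we prove that
$$P(U_n\ge x)\le\exp\{-(n-4k+4)\,\mathrm{kl}(x^{1/k},\theta^{1/k})\},$$
where kl is the Bernoulli relative entropy. The exponent $\mathrm{kl}(x^{1/k},\theta^{1/k})$ is best possible, and it exceeds Hoeffding's whenever $x<1$. For $k=2$ we find the best limiting exponent for all $0<\theta<x\le1$. This gives the worst-case exponential rate, over all copulas, for errors in Kendall's tau and for overestimation of a nonnegative Spearman's rho. No consistent estimator has a better worst-case rate.

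## 1. INTRODUCTION

Let $\xi_1,\xi_2,\ldots$ be independent with a common law $P$ on a measurable space $\Omega$. For $k\ge2$, a *function of degree $k$* is a symmetric measurable map $h:\Omega^k\to[0,1]$. Its mean is written $P^kh$. For $n\ge k$, $U_n$ is the average of $h$ over the $k$-element subsets of $\xi_1,\ldots,\xi_n$. We write $D(Q\|P)$ for relative entropy and put
$$\mathrm{kl}(a,q)=a\log\frac aq+(1-a)\log\frac{1-a}{1-q}.$$

In our main example $P$ has a continuous distribution function $H$ on $R^2$ with copula $C$. Carriere (1994) showed that kernel estimators of Kendall's coefficient $\tau=4\int H\,dH-1$ and Spearman's coefficient $\rho=12\int uv\,dC-3$ converge a.e., whatever $C$ may be. We ask how likely a given error is under the same absence of assumptions, and whether any estimator can do better than the usual ones.

Both coefficients are estimated by U-statistics. The classical distribution-free answers are the variance bound of Daniels and Kendall (1947) for $\tau$ and the inequality of Hoeffding (1963),
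$$P(U_n\ge x)\le\exp\{-\lfloor n/k\rfloor\,\mathrm{kl}(x,\theta)\},\qquad P^kh\le\theta<x.\tag{1.1}$$
The Bernstein inequality of Arcones (1995) and the large deviation principle of Eichelsbacher and Löwe (1995) involve features of $P$ other than the mean of $h$.

The exponent in (1.1) is optimal for sample means, but not for U-statistics. Theorem 3.1 gives a finite-sample inequality with the optimal exponent for every $k$ when $\theta\ge1/2$. This condition corresponds to a nonnegative correlation. Theorem 4.2 gives the optimal limiting exponent for $k=2$ and every $\theta\in(0,1)$. We do not determine the exponent when $k\ge3$ and $\theta<1/2$. Section 5 applies the results to $\tau$ and $\rho$.

The first lemma identifies the relevant functions and the distributions that turn out to be least favourable. Part i) restates formulas of Hoeffding (1948). Let $h_2$ indicate that two points of $R^2$ are concordant. Let $h_3$ indicate that at most one pair among three points is discordant. Let $A$ be the segment from $(0,1)$ to $(1,2)$. Let $H_q$ spread mass $q$ uniformly on $A$ and mass $1-q$ uniformly on the segment from $(1,1)$ to $(2,0)$.

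**Lemma 1.1.** i) If $H$ is continuous, then $\tau=2P^2h_2-1$ and $\rho=2P^3h_3-1$.

ii) Under $H_q$ we have $h_k=1_{A^k}$ a.e. for $k=2,3$. Also $D(H_a\|H_q)=\mathrm{kl}(a,q)$.

*Proof:* Write $\xi_i=(x_i,y_i)$. The probability of concordance is $2\int H\,dH$, which gives $\tau$. Next, $\rho=3E\{\mathrm{sgn}(x_1-x_2)\,\mathrm{sgn}(y_1-y_3)\}$. The average of $3\,\mathrm{sgn}(x_1-x_2)\,\mathrm{sgn}(y_1-y_3)$ over the six orderings of the indices is $1$ if at most one pair is discordant, and $-1$ otherwise. For ii), two points are a.e. concordant exactly when both lie in $A$. The entropy formula is immediate. ■

## 2. A VARIANCE INEQUALITY

Let $V(y)=y^{2-1/k}-y^2$.

**Lemma 2.1.** If $h$ has degree $k$ and mean $\theta$, then $\mathrm{Var}\,E(h\mid\xi_1)\le V(\max(\theta,1-\theta))$.

This statement is not new. It is the density form of the problem of maximizing the sum of squared degrees of a hypergraph. Ahlswede and Katona (1978) solved that problem for $k=2$, and the preprint arXiv:2612.24469 (2026) solves it for every fixed $k$. Li and Prokhorov (2024) state a related bound for absolute moments of sums. To keep the paper self-contained, Section 6 gives a proof that can be checked by hand.

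We apply the lemma to the sample itself. Let $f(u)=u^{1/k}$ on $[1/2,1]$, and extend $f$ to $[0,1/2]$ by its tangent at $1/2$. Then $f$ is increasing, concave and continuously differentiable. Write $U=U_n$, let $d_i$ be the average of $h$ over the $k$-element subsets containing $\xi_i$, and put
$$Y_i=f(U)+kf'(U)(d_i-U).$$

**Corollary 2.2.** For every sample and every $\lambda>0$,
$$\frac1n\sum_iY_i=f(U),\qquad\frac1n\sum_ie^{-\lambda Y_i}\le1-f(U)+f(U)e^{-\lambda}.$$

*Proof:* The $d_i$ average to $U$, which gives the identity. Define a function on $\{1,\ldots,n\}^k$ by averaging $h$ over the $k$-element sets that contain all the given indices. Under the uniform law its conditional mean, given that the first index is $i$, is $d_i$. Lemma 2.1 therefore gives
$$\frac1n\sum_i(d_i-U)^2\le V(\max(U,1-U)).$$

We claim that $Y_i\ge0$ and $n^{-1}\sum Y_i^2\le f(U)$. If $U\ge1/2$, then $Y_i=U^{1/k-1}d_i$ and both claims follow.

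If $U<1/2$, put $z=1-2U$ and $\gamma=2^{1/k}-1\le1/k$. Then $f(U)=(1-z/k)/(1+\gamma)$ and $kf'(U)=2/(1+\gamma)$. Hence $Y_i\ge z(1-1/k)/(1+\gamma)\ge0$, and the second claim follows from
$$4V((1+z)/2)\le(1-z/k)(\gamma+z/k),\qquad0\le z\le1.$$
Both sides equal $\gamma$ at $z=0$. Their derivatives there satisfy $2\gamma-(1+\gamma)/k\le(1-\gamma)/k$. The second derivative of the left side is at most $(2-1/k)(1-1/k^2)-2\le-2/k^2$, and that of the right side is $-2/k^2$. This proves the claim.

Finally, $e^{-\lambda y}$ has a negative third derivative. Quadratic interpolation at $0,1,1$ gives, for $y\ge0$,
$$e^{-\lambda y}\le1-y+ye^{-\lambda}+\{1-(1+\lambda)e^{-\lambda}\}(y^2-y).$$
The expression in braces is positive. Now average over $y=Y_i$. ■

## 3. THE OPTIMAL EXPONENT

The proof of the main theorem uses the entropy method, as developed for self-bounding functions in Boucheron, Lugosi and Massart (2013, Chapters 4 and 6). Corollary 2.2 lets us compare $f(U_n)$ with a binomial proportion based on almost $n$ trials.

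**Theorem 3.1.** Let $1/2\le\theta<x\le1$ and $K=\mathrm{kl}(x^{1/k},\theta^{1/k})$. If $h$ has degree $k$ and $P^kh\le\theta$, then for all $n\ge k$
$$P(U_n\ge x)\le e^{-(n-4k+4)K}\le16\,e^{-nK}.\tag{3.1}$$
If $h=1_{A^k}$ with $P(A)=\theta^{1/k}$, then $P(U_n\ge x)\ge cn^{-1/2}e^{-nK}$ for a constant $c=c(k,\theta,x)>0$.

*Proof:* Put $q=\theta^{1/k}$. The second inequality in (3.1) holds because $K\le\log(1/q)\le(\log2)/k$. For the first we may assume that $n>4k-4$ and $P(U\ge x)>0$. Then $U$ is not constant. Put $m=n-2k+2$ and $Z=mf(U)$.

Fix all observations except $\xi_i$. Then $U$ is a constant plus $kd_i/n$, so $Z$ and $Y_i$ are continuous functions of $d_i\in[0,1]$. We have $\partial Z/\partial d_i=kf'(U)m/n$ and
$$\frac{\partial Y_i}{\partial d_i}=kf'(U)\times\begin{cases}1-(k-1)d_i/(nU),&U>1/2,\\ 1-(k-1)/n,&U<1/2.\end{cases}$$
Both factors on the right are at least $m/n$. Thus $Z$ and $Y_i-Z$ are nondecreasing in $d_i$.

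For $\lambda>0$, let $\mu$ have density proportional to $e^{\lambda Z}$ with respect to $P^n$. Let $\nu_i$ be the conditional law of $\xi_i$ under $\mu$, given the other observations. Chebyshev's association inequality and Jensen's inequality give
$$E_{\nu_i}e^{-\lambda Y_i}\ge E_{\nu_i}e^{-\lambda Z}\cdot\exp\{-\lambda E_{\nu_i}(Y_i-Z)\}.$$
Hence
$$D(\nu_i\|P)=\lambda E_{\nu_i}Z+\log E_{\nu_i}e^{-\lambda Z}\le\lambda E_{\nu_i}Y_i+\log E_{\nu_i}e^{-\lambda Y_i}.$$
Subadditivity of entropy states that $D(\mu\|P^n)\le\sum_iE_\mu D(\nu_i\|P)$. Put $a(\lambda)=E_\mu f(U)$ and $G(\lambda)=D(\mu\|P^n)$. Concavity of the logarithm and Corollary 2.2 yield
$$G(\lambda)\le n\,\Xi(\lambda,a(\lambda)),\qquad\Xi(\lambda,a)=\lambda a+\log(1-a+ae^{-\lambda}).\tag{3.2}$$
Also $a<1$, $a'>0$ and $G'=m\lambda a'$. Since $f$ is concave and increasing, $a(0)\le q$.

We next show that
$$G(\lambda)\ge(m^2/n)\,\mathrm{kl}(a(\lambda),q)\quad\text{whenever }a(\lambda)>q.\tag{3.3}$$
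For $a>q$ let $L=\log\{a(1-q)/(q(1-a))\}$. Then $L=\partial\,\mathrm{kl}(a,q)/\partial a$ and $\Xi(L,a)=\mathrm{kl}(a,q)$. For fixed $a$, the function $\Xi$ and its first derivative vanish at $\lambda=0$. Its second derivative is $p(1-p)$, where $p=ae^{-\lambda}/(1-a+ae^{-\lambda})$ decreases from $a$ to $q>1/2$ on $[0,L]$. So $\Xi/\lambda^2$ increases there, and (3.2) gives
$$G\le n(\lambda/L)^2\,\mathrm{kl}(a,q)\tag{3.4}$$
when $\lambda\le L$. If (3.3) fails at some $\lambda>L$, then (3.4) holds there too.

Now consider
$$\Theta(\lambda)=\sqrt{G}-m\sqrt{\mathrm{kl}(\max(a,q),q)/n}.$$
It is continuous and $\Theta(0)=0$. Wherever $\Theta<0$, (3.4) shows that
$$\Theta'=\frac{ma'}2\left(\frac\lambda{\sqrt G}-\frac L{\sqrt{n\,\mathrm{kl}(a,q)}}\right)\ge0.$$
Thus $\Theta$ is never negative, and (3.3) follows.

Let $q<b<x^{1/k}$. As $\lambda\to\infty$, $a(\lambda)$ tends to the essential supremum of $f(U)$, so $a(\lambda)=b$ for some $\lambda$. Markov's inequality gives
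$$P(U\ge x)\le e^{-\lambda mb}Ee^{\lambda Z}=e^{-G(\lambda)}.$$
Apply (3.3), let $b\uparrow x^{1/k}$, and use $m^2/n\ge n-4k+4$. This proves (3.1).

If $h=1_{A^k}$, then $U_n=\binom Nk/\binom nk$, where $N$ is binomial$(n,q)$. We have $U_n\ge x$ when $N=\min(n,\lceil nx^{1/k}\rceil+k)$, and Stirling's formula gives the lower bound. ■

By data processing, $kK\ge\mathrm{kl}(x,\theta)$, with strict inequality when $x<1$. At $\theta=1/2$ and $x\downarrow1/2$, the ratio of our exponent to Hoeffding's tends to $1/\{k(2^{1/k}-1)\}$. This is about $1.21$ for $k=2$ and $1.28$ for $k=3$, and it increases to $1/\log2$.

The theorem also limits what $k$ independent observations can reveal about a change of distribution.

**Corollary 3.2.** If $h$ has degree $k$, $P^kh\le\theta$, $Q^kh\ge x$ and $1/2\le\theta<x\le1$, then $D(Q\|P)\ge\mathrm{kl}(x^{1/k},\theta^{1/k})$. Equality is attained on a two-point space.

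*Proof:* For every event $B$, data processing gives
$$nD(Q\|P)\ge Q^n(B)\log(1/P^n(B))-\log2.\tag{3.5}$$
Take $B=\{U_n\ge x'\}$ with $\theta<x'<x$, so that $Q^n(B)\to1$. Apply (3.1), and let $n\to\infty$ and $x'\uparrow x$. For equality take $h=1_{A^k}$. ■

## 4. FUNCTIONS OF DEGREE TWO

For $k=2$ we can remove the restriction on $\theta$. A second extremal function, $1-1_{A\times A}$, then appears. Put
$$J_1=\mathrm{kl}(\sqrt x,\sqrt\theta),\qquad J_2=\mathrm{kl}(\sqrt{1-x},\sqrt{1-\theta}),\qquad J(x,\theta)=\min(J_1,J_2).$$
Note that $J(1-x,1-\theta)=J(x,\theta)$. The next proof uses the vertex-by-vertex construction of threshold graphs due to Chvátal and Hammer (1977).

**Lemma 4.1.** If $h$ has degree two, $P^2h=\theta\in(0,1)$ and $Q^2h=x$, then $D(Q\|P)\ge J(x,\theta)$.

*Proof:* We first show that at each point of $(0,1)^2$ some $J_i$ equal to $J$ satisfies
$$1-2(1-\theta)\partial_\theta J_i\ge\exp\{J_i+2(1-x)\partial_xJ_i\}.\tag{4.1}$$
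Write $a=\sqrt x$, $q=\sqrt\theta$, $\bar a=\sqrt{1-x}$ and $\bar q=\sqrt{1-\theta}$. For $J_2$, both sides of (4.1) equal $(1-\bar a)/(1-\bar q)$. For $J_1$, put $y=(1-a)/a$ and $z=(1-q)/q$. After division by $a/q$, (4.1) reads $1+z-y\ge(z/y)^y$. This is Bernoulli's inequality when $y\le1$, that is, when $x\ge1/4$.

If $x<1/4$, then $J=J_2$. Indeed, $J_1$ and $J_2$ vanish at $\theta=x$, and their $\theta$-derivatives are $(\theta-x)/\{2\theta(1-\theta)\}$ multiplied respectively by
$$\frac{1+q}{a+q}\ge\frac43\qquad\text{and}\qquad\frac{1+\bar q}{\bar a+\bar q}\le\frac2{\sqrt3}.$$

Next we reduce the lemma to threshold functions. By symmetry suppose $x>\theta$. Approximate $h$ by symmetric step functions in $L^1((P+Q)^2)$, pass to the corresponding finite partition, and mix both laws with a little of the uniform law. These operations do not increase relative entropy. So we may assume that $\Omega$ is finite and $P,Q$ are positive.

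Replacing $h$ by the Neyman–Pearson test of size $\theta$ can only increase $x$, and hence $J$. Split each point into $M$ equal parts, numbered $1,\ldots,M$. The randomization in the test can be approximated by accepting a tied pair when the sum of its two numbers exceeds a cutoff. It therefore suffices to treat nonconstant functions $h(\omega,\omega')=1\{w(\omega)+w(\omega')>0\}$.

We prove the lemma for these, and for all positive $P,Q$, by induction on $|\Omega|$. Either a point of largest weight has $h(\omega_0,\cdot)=1$, or a point of smallest weight has $h(\omega_0,\cdot)=0$. Since $1-h$ is also a threshold function, assume the former. If $h$ vanishes on the remaining pairs, data processing gives $D(Q\|P)\ge J_2$. Otherwise its restriction to those pairs is nonconstant.

In that case, multiply the masses of $\omega_0$ by $s\in[0,1]$ and renormalize to obtain $P_s$ and $Q_s$. Let $\theta_s,x_s$ be the means of $h$ and let $G=D(Q_s\|P_s)$. Put $r=P_s(\omega_0)/s$ and $\ell=Q_s(\omega_0)/P_s(\omega_0)$, which are bounded. Differentiation gives
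$$\theta_s'=2r(1-\theta_s),\qquad x_s'=2r\ell(1-x_s),\qquad G'=r(\ell\log\ell-\ell+1-\ell G).$$
For real $u$ we have $\ell u\le\ell\log\ell-\ell+e^u$. Taking $u$ to be the exponent in (4.1), we find that $J=J(x_s,\theta_s)$ satisfies
$$J'\le r(\ell\log\ell-\ell+1-\ell J)$$
for almost every $s$. Hence $(G-J)'\ge-r\ell(G-J)$. By induction $G\ge J$ at $s=0$, so $G\ge J$ at $s=1$. ■

To pass from entropy to probabilities uniformly in $P$ and $h$, we use the conditioning device of Raghavendra and Tan (2012).

**Theorem 4.2.** Let $0<\theta<x\le1$. Let $p_n$ be the supremum of $P(U_n\ge x)$ over all $P$ and all $h$ of degree two with $P^2h\le\theta$. Then $-n^{-1}\log p_n\to J(x,\theta)$.

*Proof:* The functions $1_{A\times A}$ and $1-1_{A\times A}$ have exponents $J_1$ and $J_2$, by Stirling's formula.

Conversely, let $P$ and $h$ depend on $n$, and suppose that $G_n=-n^{-1}\log P(U_n\ge x)$ is bounded along a subsequence. By increasing $h$, assume $P^2h=\theta$. Let $\mu$ be the law of the sample given $U_n\ge x$. Let $Q_i$ be the conditional law of $\xi_{i+1}$ under $\mu$ given $\xi_1,\ldots,\xi_i$, and put $D_i=E_\mu D(Q_i\|P)$.

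The chain rule gives $\sum_{i<n}D_i=nG_n$. By exchangeability, $D_{i+1}-D_i$ is the conditional mutual information of $\xi_{i+1}$ and $\xi_{i+2}$ given the first $i$ observations. Thus $D_i$ is nondecreasing. With $m=\lfloor\sqrt n\rfloor$ we get $D_m\le nG_n/(n-m)$, and some $i<m$ has $D_{i+1}-D_i\le D_m/m\to0$.

At most a fraction $2i/n$ of the pairs involve the first $i$ observations. Therefore
$$E_\mu\{h(\xi_{i+1},\xi_{i+2})\mid\xi_1,\ldots,\xi_i\}\ge x-2i/n.$$
By Pinsker's inequality, the left side differs from $Q_i^2h$ by $o(1)$ in $L^1(\mu)$. Lemma 4.1 now gives $D_i\ge E_\mu J(Q_i^2h,\theta)\ge J(x,\theta)-o(1)$. Hence $G_n\ge J(x,\theta)-o(1)$. ■

Applying the theorem to $1-h$ gives all the lower tails as well.

## 5. ESTIMATING RANK CORRELATIONS

Let $\hat\tau_n$ and $\hat\rho_n$ be the unbiased estimators $2U_n-1$ formed from $h_2$ and $h_3$. For $-1<r_0<r<1$ put $\theta=(1+r_0)/2$, $x=(1+r)/2$ and $K_k=\mathrm{kl}(x^{1/k},\theta^{1/k})$. All distributions $H$ below are continuous.

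**Corollary 5.1.** i) Suppose $r_0\ge0$ and $n\ge3$. Then
$$\sup_{H:\,\tau\le r_0}P(\hat\tau_n\ge r)\le e^{-(n-4)K_2},\qquad\sup_{H:\,\rho\le r_0}P(\hat\rho_n\ge r)\le e^{-(n-8)K_3}.$$

ii) For every $r_0\in(-1,r)$, the first supremum equals $e^{-nJ(x,\theta)+o(n)}$.

iii) No estimator that is consistent at every continuous $H$ has a larger worst-case exponent than those in i) and ii).

*Proof:* Parts i) and ii) follow from Lemma 1.1 and Theorems 3.1 and 4.2. The function $1-1_{A\times A}$ arises as $h_2$ under the reflection of $H_q$ in a coordinate axis.

For iii) we use the argument of Bahadur (1960). Let $T_n$ be consistent, let $q=\theta^{1/k}$, and take $x^{1/k}<a<1$. The event $T_n\ge r$ has probability tending to one under $H_a$. By (3.5), its probability under $H_q$ is at least $e^{-n\,\mathrm{kl}(a,q)+o(n)}$. Let $a\downarrow x^{1/k}$. The reflected family gives $J_2$ in the same way. ■

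Reflection gives the corresponding results for lower tails. So the worst-case exponent is determined for errors of either sign in $\tau$, and for errors that move $\rho$ away from zero.

Now apply Carriere's construction to the rank vectors. That is, let $\tilde H_n$ be their empirical distribution convolved with a continuous kernel supported on $[-w_n,w_n]^2$, and let $\tilde C_n$ be its copula.

**Corollary 5.2.** If $w_n=o(n)$, then $\tau(\tilde H_n)$ and $\rho(\tilde C_n)$ attain the optimal exponents of Corollary 5.1, in the ranges stated there.

*Proof:* Draw $k\le3$ rank vectors independently from the sample. Except with probability $6(4w_n+1)/n$ at most, every two of them differ by more than $2w_n$ in both coordinates. They are then distinct, and adding the kernel noise preserves their order. So $\tau(\tilde H_n)$ and $\rho(\tilde C_n)$ are within $12(4w_n+1)/n$ of $\hat\tau_n$ and $\hat\rho_n$. The exponents are continuous in $r$. ■

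## 6. PROOF OF LEMMA 2.1

The notation of this section is local. Let $\psi=\Gamma'/\Gamma$. We use the inequalities $e^{\psi(y)}>y-1/2$ and $\psi'(y)<e^{-\psi(y)}$ for $y>0$; see Elezović, Giordano and Pečarić (2000). We need one more.

**Lemma 6.1.** $\Gamma(y)\ge\sqrt{2\pi}\,\lambda^{y-1/2}e^{-\lambda-1/(24\lambda)}$ for all $y,\lambda>0$.

*Proof:* Put $z=y-1/2$ and $\Phi(z)=\max_\lambda\{z\log\lambda-\lambda-1/(24\lambda)\}$. Then $\Phi''=(z^2+1/6)^{-1/2}$. For $z\le0$ we have $\psi'(y)\ge\pi^2/2>\Phi''$. For $z>0$, Birnbaum's (1942) bound on Mills' ratio gives
$$\psi'(y)=\int_0^\infty\frac{e^{-zu}\,u/2}{\sinh(u/2)}\,du\ge\int_0^\infty e^{-zu-u^2/24}du\ge\frac2{z+\sqrt{z^2+1/3}}\ge\Phi''.$$
So $\log\Gamma(z+1/2)-\Phi(z)$ is convex. It tends to $\log\sqrt{2\pi}$ at infinity, and hence is never smaller. ■

*Proof of Lemma 2.1:*

**Step 1. Reduction to mean 1/2.** Assume $\theta\ge1/2$, replacing $h$ by $1-h$ if necessary. The claim is that $E\{E(h\mid\xi_1)^2\}\le\theta^{2-1/k}$. Add to $\Omega$ a point of mass $1-p$, and set $h=0$ whenever it occurs. Both sides are multiplied by $p^{2k-1}$, so we may take $\theta=1/2$.

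Let $v$ be the supremum of $Eg^2$, where $g=E(\varphi\mid\xi_1)$ and $\varphi$ ranges over symmetric $[-1,1]$-valued functions of mean zero on all spaces. Bessel's inequality gives $W:=kv\le1$. We suppose that $(1+v)^k>2$ and derive a contradiction.

**Step 2. An extremal law.** Let $S=X_1+\cdots+X_k$ be a sum of independent copies of a bounded variable $X$. Then $\min_tE|S-t|=\max_\varphi E(\varphi S)$. Consequently
$$\min_tE|S-t|-\tfrac k2\mathrm{Var}\,X\le kv/2.$$
Taking $X=g$ shows that $kv/2$ is the supremum over laws on $[-1,1]$. It is attained by compactness. Centre a maximizer so that $EX=0$.

Put $Z=t-X_2-\cdots-X_k$ and $c=\min_tE|S-t|-EX^2/2$. Mix the law of $X$ with a small amount of any law $\nu$ on $[-3,3]$ and differentiate. This gives
$$\min_t\int(E|Z-x|-x^2/2)\,d\nu(x)\le c,$$
where $t$ ranges over the medians of $S$. The integral is convex in $t$ and linear in $\nu$. By the minimax theorem, one median $t$ satisfies $E|Z-x|\le c+x^2/2$ throughout $[-3,3]$.

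Averaging shows that equality holds on the support of $X$. At those points the convex function $E|Z-x|$ is differentiable, with derivative $x$. Thus, on the support,
$$P(Z=x)=0,\qquad P(Z>x)=\frac{1-x}2,\qquad E(Z;Z>x)=\frac{c+t-x^2/2}2.\tag{6.1}$$
It follows that $|X|\le1$ and $E|S-t|=k\,\mathrm{Var}\,X$. Hence $\mathrm{Var}\,X=v$ and $c=W-v/2$. Taking $x=\pm1$ in the inequality gives $|t|\le c-1/2$. The pair $(-X,-t)$ has all the same properties.

**Step 3. Tilting.** Choose $\beta$ with $|X|\le\beta\le1$, and put
$$\delta=1-\beta,\quad\Delta=\beta+v/\beta,\quad b=\beta-v/\beta,\quad\kappa=EX^3/v,\quad\epsilon=b-\kappa.$$
From $E\{(\beta\mp X)(X\pm v/\beta)^2\}\ge0$ we get $|\kappa|\le b$. If $(x',x)$ is a gap in the support, then $v+xx'=E(X-x)(X-x')\ge0$. Together with $(\beta-x)(\beta+x')\ge0$, this gives $x-x'\le\Delta$.

For $s>0$ put
$$M(s)=Ee^{-sX},\qquad w_\Delta(s)=\frac{\Delta/2}{\sinh(s\Delta/2)},\qquad\Psi(x)=E\{e^{sZ}\mathrm{sgn}(x-Z)\}.$$
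By (6.1), $Z$ falls between two support points $x'<x$ with probability $(x-x')/2$, and its conditional mean is their midpoint. If $x-x'\le\Delta$, Jensen's inequality gives
$$\Psi(x)-\Psi(x')\ge(x-x')e^{s(x+x')/2}\ge w_\Delta(s)(e^{sx}-e^{sx'}).$$
Any two support points are joined by finitely many such steps. So $\Psi(x)-w_\Delta e^{sx}$ is nondecreasing on the support.

Let $E_s$ refer to the density $e^{-sS}M^{-k}$. Then
$$-\frac d{ds}E_s\,\mathrm{sgn}(S-t)=kM^{1-k}e^{-st}\,\mathrm{Cov}_s(X,\Psi(X))\ge ke^{-st}w_\Delta M'M^{-k-1}.$$
The expectation starts at $0$ and stays at least $-1$. Therefore
$$\int_0^\infty e^{-st}w_\Delta\,d(1-M^{-k})\le1.\tag{6.2}$$

Let $M_\kappa$ be the transform of the two-point law with the same first three moments as $X$. Its atoms are $(\kappa\pm\Delta_\kappa)/2$, where $\Delta_\kappa=\sqrt{\kappa^2+4v}\le\Delta$. Cubic Hermite interpolation at these atoms gives $M\ge M_\kappa$. For real $j>0$ define
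$$I_j(\kappa,u)=\int_0^\infty e^{-su}w_\Delta\,d(1-M_\kappa^{-j})=jv\int_0^\infty e^{-s(u+\kappa/2)}M_\kappa^{-j-1}\frac{w_\Delta}{w_{\Delta_\kappa}}\,ds.$$
The function $e^{-su}w_\Delta$ is strictly decreasing when $u\ge-\Delta/2$. By (6.2) and stochastic ordering,
$$I_j(\kappa,u)<I_k(\kappa,u)\le1\quad\text{if }j<k\text{ and }u\ge\max(t,-\Delta/2).\tag{6.3}$$

**Step 4.** *If $|t|\le\Delta/2$, then*
$$12W\log(\pi W/2)\le\Delta^2+2v.\tag{6.4}$$
Add (6.3) for $(X,t)$ and $(-X,-t)$. The product formula for sinh gives
$$2\ge W\int_{-\infty}^\infty e^{-s(t+\kappa/2)}M_\kappa^{-k-1}e^{-s^2(\Delta^2-\Delta_\kappa^2)/24}\,ds.$$
Let $p,p'$ be the masses of the upper and lower atoms, so that $pp'\Delta_\kappa^2=v$. Put $y=(k+1)p+u/\Delta_\kappa$ and $y'=k+1-y$. For $y,y'>0$,
$$\int_{-\infty}^\infty e^{-su}M_\kappa^{-k-1}ds=\frac{\Gamma(y)\Gamma(y')}{\Delta_\kappa\,k!\,p^yp'^{\,y'}}\ge\sqrt{\frac{2\pi}W}\exp\Big(-\frac{\Delta_\kappa^2+2v}{24W}\Big).$$
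Here we used Lemma 6.1 with $\lambda=kp$ and $kp'$, and $k!\le\sqrt{2\pi k}\,k^ke^{-k+1/(12k)}$.

Choose $u$ so that $\psi(y)-\psi(y')=\log(p/p')$. The normalized integrand then has mean zero and variance $\{\psi'(y)+\psi'(y')\}/\Delta_\kappa^2$. Since $e^{\psi(y)}+e^{\psi(y')}>k$, we have $e^{\psi(y)}>kp$ and $e^{\psi(y')}>kp'$. So this variance is at most $1/W$. Jensen's inequality for this density gives $2\ge\sqrt{2\pi W}\exp\{-(\Delta^2+2v)/(24W)\}$, which is (6.4).

**Step 5.** Put $j=\log2/\log(1+v)<k$, and
$$W_0=jv,\quad c_0=W_0-v/2,\quad B=1.31-\tfrac4{15}\delta,\quad t_0=\beta/2+(\delta B-c_0)/\beta.$$
*If $\delta=0$, or if $\delta\le0.16$ and $v\le0.27$, then*
$$t>t_0+\tfrac2{15}\epsilon\ge-\Delta/5.\tag{6.5}$$

The function $W_0=\log2\int_0^1(1+v)^u\,du$ is concave in $v$. Hence $W_0\le0.6932+0.3466v$ always, and $W_0\ge0.6931+0.332v$ for $v\le0.27$. In particular, $\beta t_0+\beta^2/5\ge0.0068-0.09\delta+0.43\delta^2>0$. So $t_0\ge-\Delta/5$.

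We claim that $I_j(b-z,t_0+2z/15)$ is nondecreasing for $0\le z\le2b$. Let $L(\sigma)=\coth\sigma-1/\sigma$. The ratio $L/\sigma=\sum_{i\ge1}2/(\sigma^2+\pi^2i^2)$ decreases, and $L'=1-L^2-2L/\sigma$. Therefore $L/\sigma\ge(1-L^2)/3$, and
$$L\,(\coth\sigma-\tfrac25)\ge\tfrac13+\tfrac23L^2-\tfrac25L>\tfrac4{15}.$$
Write $\sigma=s\Delta/2$, $\kappa'=b-z$, $G=e^{-s(t_0+2z/15)}w_\Delta$ and $K=j\log M_{\kappa'}$. Direct differentiation gives
$$\frac{\partial_zK}{\partial_sK}=\frac s{\Delta_{\kappa'}}L\Big(\frac{s\Delta_{\kappa'}}2\Big)\ge\frac s\Delta L(\sigma),\qquad-\frac{\partial_sG}G\ge\frac\Delta2(\coth\sigma-\tfrac25).$$
After integration by parts, the $z$-derivative of $I_j$ is
$$\int_0^\infty e^{-K}\{-\partial_sG\,\partial_zK-\tfrac2{15}sG\,\partial_sK\}\,ds\ge0.$$
This proves the claim. By (6.3), it remains to show that $I_j(b,t_0)\ge1$.

Put $T=\Delta+\delta B/\beta$. The change of variable $e^{-s\Delta}$ and the binomial series give
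$$I_j(b,t_0)=\frac{W_0}T\sum_{l\ge0}\prod_{i=1}^l\frac{(j+i)v}{\beta(T+i\Delta)}.$$
Let $\pi_l$ be the terms of this expression when $\delta=0$. Their generating function is $\sum\pi_l\zeta^{l+1}=\{1-v\zeta/(1+v)\}^{-j}-1$. Thus
$$\sum\pi_l=1,\qquad m_1:=\sum l\pi_l=2W_0-1,\qquad m_2:=\sum\tbinom l2\pi_l=(1-W_0)^2+W_0v.$$
This settles $\delta=0$.

For $\delta>0$, put $N=2.69-\frac{26}{15}\delta$ and $y=\delta N/\{2(1+v)\}$. Since $T\ge\Delta$, each factor of the product is at least $2(1+v)/\{\beta(T+\Delta)\}=1/(1-y)$ times its value at $\delta=0$. Hence
$$I_j(b,t_0)\ge\frac{1+v}T\Big\{1+\frac y{1-y}(m_1+m_2y)\Big\}.$$
Here $T=1+v+\delta R/\beta$ with $R=v+0.31+\frac{11}{15}\delta$. So it suffices that
$$\tfrac12\beta N(m_1+m_2y)-(1-y)R\ge0.$$
In the stated range,
$$\beta N/2\ge1.32-1.94\delta\ge1,\qquad m_1\ge0.386+0.664v,\qquad m_2\ge0.094+0.48v,$$
and $y(m_2+R)\ge1.2\delta(0.4+0.85v+0.57\delta)$. The required expression is therefore at least
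$$(1.32-1.94\delta)(0.386+0.664v)+1.2\delta(0.4+0.85v+0.57\delta)-R.$$
This decreases in $v$. At $v=0.27$ it exceeds $0.166-1.075\delta+0.684\delta^2$, which is positive on $[0,0.16]$. This proves (6.5).

**Step 6.** *Under the assumptions of Step 5, $\beta$ is not in the support of $X$.* Suppose that it is, and put $\eta=t+c-\beta/2$. If $\delta=0$, then (6.1) gives $t=1/2-c\le t_0$, contrary to (6.5).

Let $\delta>0$. Since $E(|S-t|\mid X_1)=c+X_1^2/2$, we have $E\{(S-t)|S-t|\}=W(\kappa/2-t)$. Apply Jensen's inequality on $\{X_1<Z<\beta\}$ and $\{Z>\beta\}$, given $X_1$. By (6.1),
$$W+t^2+tW-\frac{W\kappa}2=2E(Z-X_1)_+^2\ge\frac{E(\beta-X)^3}4+\delta\Big\{\Big(\frac\beta2+\frac\eta\delta\Big)^2+v\Big\}.$$
This rearranges to
$$\beta\eta^2/\delta+(c-v/2)\eta\le(c-v/2)\delta+(c/2)(\epsilon+v\delta/\beta).$$
Use $\beta\eta^2/\delta\ge u\eta-u^2\delta/(4\beta)$ with $u=11c/4+v/2$. We obtain
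$$\beta\Big(t-\frac{2\epsilon}{15}\Big)\le\frac{\beta^2}2-c+\delta\Big\{\frac{361}{240}c+\frac{4\beta}{15}+v\Big(\frac{19}{60}-\frac{8\beta-v}{60c}\Big)\Big\}.$$
As $c\le1$, the braces are at most $1.505c+4\beta/15+0.21v$. The resulting bound decreases in $c$, so we may replace $c$ by $c_0\le0.6932-0.1534v$. The braces are then at most $B$. Thus $t\le t_0+2\epsilon/15$, again contrary to (6.5).

**Step 7. Conclusion.** Let $k=2$, and let $x_-,x_+$ be the endpoints of the support. After reflection, $t\le x_-+x_+$. Then $P(Z>x_+)=0$, so $x_+=1$ by (6.1). This contradicts Step 6.

Let $k\ge3$, so that $3v\le W\le1$. Step 4 applies with $\beta=1$. If $v\ge0.27$, the left side of (6.4) exceeds $8.6v$ and the right side is below $8.1v$. Hence $v<0.27$.

Step 6, applied to $X$ and $-X$, now shows that $|X|<0.84$. Take $\beta=0.84$. Applying (6.5) to $X$ and $-X$ gives $|t|\le\Delta/5$, so (6.4) gives
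$$12W\log(\pi W/2)\le0.7056+4v+1.42v^2.$$
But $W\ge0.6931+0.332v$. By Taylor's formula, the left side is at least $0.706+4.32v+0.66v^2$. These bounds are incompatible for $v<0.27$. ■
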